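\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}_0}

\begin{document}

\title{Delay Optimal Threshold Scheduling for Energy Harvesting Links with Markov-Modulated Batch Arrivals and Fixed Energy per Packet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting transmitter can shorten its queue by drawing on a Reliable Energy Source (RES) whose average power is limited. Liu, Dai and Chen showed that a backlog threshold is the best way to do so for three families of Bernoulli arrivals, on a link that carries one packet per slot. In this paper, we prove threshold optimality for jointly Markov-modulated data batches, real-valued harvests and bounded link capacities. The result holds among all causal policies and for every finite battery that can power one packet. We assume a fixed energy per packet, an unbounded data buffer, and traffic that has finite variance, is below the mean link capacity, and can pause while energy is harvested. We determine the critical RES power for finite delay. For every larger budget, an optimal policy randomizes between two threshold rules, whose thresholds depend only on the modulating state and on the fraction of a packet's energy left in the battery. For i.i.d.\ inputs and integer energy, the thresholds are two adjacent constants, and one policy minimizes all nondecreasing convex backlog costs simultaneously. Exact examples show that this simpler rule can fail for fractional harvests, and that threshold optimality can fail when the energy per packet varies.
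\end{abstract}

\section{Introduction}

Harvested energy is free, but it arrives at random and only a limited amount can be stored. A transmitter that depends on it alone may hold packets for a long time. A Reliable Energy Source (RES), such as the power grid, can clear the backlog. However, a packet sent with RES energy might later have been sent with harvested energy that is now lost to battery overflow. The scheduler therefore faces a tradeoff between delay and RES power.

When arrivals are known in advance, optimal schedules have been found for harvesting transmitters \cite{YU} and for transmitters with both supplies \cite{GZN}. For causal scheduling without a battery, threshold policies are delay optimal under adaptive transmission \cite{CCLS}, bursty traffic \cite{WLCE} and Markov arrivals \cite{ZCLS}. A battery adds a second controlled queue, and less is known in that case. Sharma, Mastronarde and Chakareski \cite{SMC} studied increasing differences and submodularity of the value function for a sensor with no RES. Sayedana and Mahajan \cite{SM} showed that, with a finite buffer and a convex energy cost, optimal policies need not be monotone in either queue. Zhang \emph{et al.} \cite{ZCHC} treated two supplies, Markov inputs and discretized energy as a constrained Markov decision process, and gave optimality conditions and monotonicity statements for an exponential power--rate law.

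The closest work is that of Liu, Dai and Chen \cite{LDC}. In their model, independent Bernoulli processes bring $k_1$ data packets and the energy for $k_2$ packets, and at most one packet is sent per slot. Their main result \cite[Theorem~5]{LDC} is that a single backlog threshold is optimal among stationary policies that spend harvested energy first. It is proved for integers $k_1,k_2$ with $\min\{k_1,k_2\}=1$. They suggest that the case $k_1,k_2>1$ can be handled similarly, and leave $k_2<1$, multi-packet transmission and time-varying channels to future work. Wu and Chen \cite{WC} later obtained a threshold structure for batteries of large capacity, together with an asymptotically optimal policy of low complexity.

In this paper, we give an exact threshold theorem for every finite battery that can power one packet. Data, energy and link capacity may be correlated with each other, and over time through a finite Markov chain. As in \cite{LDC}, each packet needs a fixed amount of energy and takes it from one supply. Under assumptions (A1) and (A2) below, our results are as follows.
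\begin{enumerate}
\item We identify the critical RES power $p_{min}$ for finite delay (Lemma~\ref{lem:feas}). It can exceed the value used in \cite{LDC}.
\item For every budget above $p_{min}$, a randomized threshold policy is optimal among all causal policies (Theorem~\ref{thm:main}). This covers $k_1,k_2>1$, every real $k_2>0$, multi-packet transmission, and channels whose packet capacity varies.
\item For integer energy, one increasing sequence of threshold rules serves all these budgets (Corollary~\ref{cor:nested}). If the inputs are also i.i.d., the threshold formula of \cite{LDC} remains valid, and the resulting policy minimizes every nondecreasing convex backlog cost at once (Theorem~\ref{thm:iid}).
\end{enumerate}

The main new step is Lemma~\ref{lem:hook}. An overflow changes the fractional part of the charge, so the battery does not stay on a fixed lattice. We show that convexity along certain L-shaped paths survives both overflow and scheduling, and no submodularity is needed. The surrounding methods are standard. We propagate inequalities through dynamic programming operators as in \cite{Koole}, let the discount vanish as in \cite{Sennott}, and mix two Lagrangian optimal policies as in \cite{BR}. Working with unit steps within a residue class is familiar from batch ordering in inventory theory \cite{FChen}.

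Section~\ref{sec:model} describes the model. Section~\ref{sec:value} studies the discounted value function, and Section~\ref{sec:lagr} passes to long-run averages. Section~\ref{sec:opt} states the optimal policies, Section~\ref{sec:ex} gives three examples, and Section~\ref{sec:concl} concludes. Proofs are collected in the appendix.

\section{System Model}\label{sec:model}

\subsection{System Description}

Write $\N=\{0,1,\dots\}$, $x\wedge y=\min\{x,y\}$ and $x^+=\max\{x,0\}$. The unit of energy is the amount needed to send one packet. In slot $t\ge1$, the source receives $a_t\in\N$ packets and harvests energy $e_t\in[0,\infty)$. The link can carry $s_t\in\{0,\dots,M\}$ packets.

The inputs are modulated by an irreducible Markov chain $z_t$ on a finite set $\mathcal Z$. Given the past, the law of $(z_t,a_t,e_t,s_t)$ depends only on $z_{t-1}$, and its four coordinates may be dependent. The inputs are i.i.d.\ when $|\mathcal Z|=1$. Let $\bar a$ and $\bar s$ be the stationary means of $a_t$ and $s_t$. Throughout, we assume the following.
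\begin{itemize}
\item[(A1)] $\E[a_1^2\mid z_0=z]<\infty$ for all $z$, and $0<\bar a<\bar s$.
\item[(A2)] The traffic can pause. That is, there are $z^*\in\mathcal Z$ and $n_0\ge1$ such that, given $z_0=z^*$, with positive probability
\[
z_{n_0}=z^*,\qquad \sum_{t\le n_0}a_t=0,\qquad \sum_{t\le n_0}e_t>0,\qquad \sum_{t\le n_0}s_t>0 .
\]
\end{itemize}

The data buffer is unbounded, and the battery has real capacity $B\ge1$. Let $q_t$ and $b_t$ be the backlog and the charge at the end of slot $t$. The initial state $(q_0,b_0,z_0)$ is fixed but arbitrary. The data and energy available in slot $t$ are
\[
y_t=q_{t-1}+a_t,\qquad x_t=(b_{t-1}+e_t)\wedge B',
\]
where $B'\in[B,\infty]$ is a constant. The source sends $w_t\in\N$ packets with harvested energy and $u_t\in\N$ packets with RES energy, subject to
\begin{equation}\label{eq:feas}
w_t\le x_t,\qquad w_t+u_t\le y_t\wedge s_t .
\end{equation}
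Then $q_t=y_t-w_t-u_t$ and $b_t=(x_t-w_t)\wedge B$. A \emph{policy} is any rule, possibly randomized, that chooses $(w_t,u_t)$ from the past and from $(z_t,a_t,e_t,s_t)$. We speak of \emph{integer energy} when $e_t$, $b_0$ and $B$ are integers and $B'$ is an integer or infinite.

The model of \cite{LDC} has $|\mathcal Z|=1$ and $s_t=1$, with $a_t/k_1$ and $e_t/k_2$ independent Bernoulli variables of means $\eta_1$ and $\eta_2$. It satisfies (A1) and (A2) whenever $0<k_1\eta_1<1$ and $\eta_2>0$. Its data buffer is taken large enough not to overflow. The battery recursion in \cite[Eq.~(2)]{LDC} corresponds to $B'=\infty$, and the transition probabilities in \cite[Section~III]{LDC} correspond to $B'=B$. We cover both conventions.

\subsection{Threshold Scheduling}

The source \emph{uses threshold} $\theta_t\in\N$ in slot $t$ if
\begin{equation}\label{eq:rule}
w_t=y_t\wedge s_t\wedge\lfloor x_t\rfloor,\qquad
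q_t=\max\{(y_t-s_t)^+,\ (y_t-w_t)\wedge\theta_t\}.
\end{equation}
Thus it first sends as many packets as harvested energy allows. It then uses the RES to bring the backlog down to $\theta_t$, as far as the link permits.

Call $r_t=x_t-\lfloor x_t\rfloor$ the \emph{residual charge}. A \emph{table} is a bounded Borel map $m:[0,1)\times\mathcal Z\to\N$, and it defines the policy $\theta_t=m(r_t,z_t)$. A \emph{mixture} of two tables uses the first with probability $\alpha\in[0,1]$ and the second otherwise, independently in each slot. With integer energy, $r_t=0$ and a table is a vector indexed by $\mathcal Z$.

\subsection{Average Delay and Power Consumption}

A \emph{backlog cost} is a nondecreasing convex function $h$ on $\N$ with $h(0)=0$. It is \emph{regular} if it is Lipschitz and not identically zero. For a policy $\pi$, let
\[
\bar H(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E h(q_t),\qquad
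\bar P(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E u_t .
\]
We consider, over all policies, the problem
\begin{equation}\label{eq:prob}
\text{minimize }\bar H(\pi)\quad\text{subject to }\bar P(\pi)\le p_{max}.
\end{equation}
For the regular cost $h(q)=q$, the average delay is $\bar D=\bar H/\bar a$, defined through Little's law as in \cite{LDC}.

\section{Two-Dimensional Value Function Analysis}\label{sec:value}

Let $\beta\ge0$ be a price for RES energy. For $f:\N\times[0,\infty)\to\mathbb R$, the costs of an extra packet and of a missing energy unit are
\[
\Delta f(q,b)=f(q+1,b)-f(q,b),\qquad \nabla f(q,b)=f(q,b)-f(q,b+1).
\]
We call $f$ \emph{$\beta$-hook convex} if it is nonincreasing in $b$ and, for all $(q,b)$,
\begin{gather}
f(q,b)\le f(q+1,b+1),\qquad \nabla f(q,b)\le\beta,\label{eq:H1}\\
\nabla f(q,b+1)\le\nabla f(q,b)\le\Delta f(q,b)\le\Delta f(q+1,b).\label{eq:H2}
\end{gather}
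In particular, $\Delta f\ge\nabla f\ge0$. Condition \eqref{eq:H2} says that $f$ is convex along each hook
\[
\dots,\ (q,b+2),\ (q,b+1),\ (q,b),\ (q+1,b),\ (q+2,b),\ \dots
\]
The decision in a slot of capacity $s$ is described by the operator
\[
T_sf(y,x)=\min\{\beta u+f(y-w-u,x-w):\ w,u\in\N,\ w\le x,\ w+u\le y\wedge s\}.
\]

\begin{lem}\label{lem:hook}
Let $f$ be $\beta$-hook convex, let $a,s\in\N$, and let $e,c\ge0$ be real. Then $f(q+a,b+e)$, $f(q,b\wedge c)$ and $T_sf$ are $\beta$-hook convex. The minimum in $T_sf(y,x)$ is attained with $w=y\wedge s\wedge\lfloor x\rfloor$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:hook}.
\end{IEEEproof}

Fix a regular $h$. For $0<\gamma<1$, define
\[
W^\gamma_\beta(q,b,z)=\inf_\pi\E\Big[h(q)+\sum_{t\ge1}\gamma^t\big(h(q_t)+\beta u_t\big)\Big],
\]
where the system starts from $(q,b\wedge B,z)$. For $i\in\N$ and $r\in[0,1)$, put
\[
\Gamma^\gamma_\beta(i,r,z)=W^\gamma_\beta(i,r,z)-\beta i-\inf_{j\in\N}\big[W^\gamma_\beta(j,r,z)-\beta j\big].
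\]
This quantity bounds the loss from using threshold $i$ in one slot.

\begin{lem}\label{lem:disc}
\emph{(a)} Each $W^\gamma_\beta(\cdot,\cdot,z)$ is $\beta$-hook convex.

\emph{(b)} For every $\beta_0>0$ there are $K\in\N$ and $\gamma_0<1$ such that the following holds for $\beta\le\beta_0$ and $\gamma_0\le\gamma<1$. Each $\Gamma^\gamma_\beta(\cdot,r,z)$ is finite and convex, has a zero, and has all its zeros in $\{0,\dots,K\}$. A policy that uses thresholds $\theta_t\le K$ has discounted cost at most
\begin{equation}\label{eq:loss}
W^\gamma_\beta(q_0,b_0,z_0)+\sum_{t\ge1}\gamma^t\,\E\,\Gamma^\gamma_\beta(\theta_t,r_t,z_t).
\end{equation}
Any larger $K$ works as well.

\emph{(c)} With integer energy, $\Delta W^\gamma_\beta(q,0,z)-\beta$ is nonincreasing in $\beta$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:disc}.
\end{IEEEproof}

\emph{Remark}: By \eqref{eq:loss}, the table of least zeros of $\Gamma^\gamma_\beta$ is optimal for the discounted cost.

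\section{Lagrangian Problem Formulation}\label{sec:lagr}

We now let $\gamma\uparrow1$. The charge ranges over a continuum, so the limit needs some care. We use a regeneration time that is common to all policies with bounded thresholds. Let $\Pi_K$ be the set of policies that use a causally chosen threshold $\theta_t\le K$ in every slot. Put $\sigma^*=(0,B,z^*)$, and let $\E^*$ denote expectation from this state. Define the full-service queue by $\ell_0=0$ and $\ell_t=(\ell_{t-1}+a_t-s_t)^+$.

\begin{lem}\label{lem:regen}
For each $K$ there is a stopping time $\tau\ge1$ of the input process such that $\E\sum_{t=1}^\tau(1+\ell_t)<\infty$ for every $z_0$. If $q_0\le K$, every policy in $\Pi_K$ satisfies $q_t\le K+\ell_t$ for all $t$, and $(q_\tau,b_\tau,z_\tau)=\sigma^*$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:regen}.
\end{IEEEproof}

\emph{Remark}: Under a mixture of tables, take $K$ to bound both tables and $q_0$. The system then splits into i.i.d.\ cycles after $\tau$. Let $\psi_t$ be a Borel function of $(q_t,u_t,\theta_t,r_t,z_t)$ that is bounded by a multiple of $1+q_t$. The renewal--reward theorem gives
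\begin{equation}\label{eq:rr}
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\E\psi_t=\frac{\E^*\sum_{t=1}^\tau\psi_t}{\E^*\tau}.
\end{equation}
This defines the \emph{long-run law} of these variables.

\begin{lem}\label{lem:lagr}
For a regular $h$ and every $\beta\ge0$, the limits
\[
g(\beta)=\lim_{\gamma\uparrow1}(1-\gamma)W^\gamma_\beta(q,b,z),\qquad
\Gamma_\beta=\lim_{\gamma\uparrow1}\Gamma^\gamma_\beta
\]
exist and are continuous in $\beta$. The function $g$ is concave and does not depend on $(q,b,z)$. Moreover:

\emph{(a)} Every policy satisfies $\bar H+\beta\bar P\ge g(\beta)$.

\emph{(b)} Call a table $m$ \emph{$\beta$-optimal} if $\Gamma_\beta(m(r,z),r,z)=0$ for all $(r,z)$. Every mixture of two $\beta$-optimal tables attains equality in \emph{(a)}.

\emph{(c)} There is a $\beta$-optimal table $m^+$ whose power is the right derivative $g'_+(\beta)$. If $\beta>0$, there is also a $\beta$-optimal table $m^-$ whose power is the left derivative $g'_-(\beta)$.
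\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:lagr}.
\end{IEEEproof}

It remains to find the feasible budgets. Consider a \emph{saturated} source, which always has data and never uses the RES. It sends $s_t\wedge\lfloor x_t\rfloor$ packets in slot $t$. Let $S_T$ be the number it sends in $T$ slots, starting with an empty battery.

\begin{lem}\label{lem:feas}
The limit $\rho=\lim_{T\to\infty}\E S_T/T$ exists. Put
\[
p_{min}=(\bar a-\rho)^+ .
\]
Every policy with finite delay has $\bar P\ge p_{min}$. For every $p>p_{min}$, some policy has finite delay and $\bar P\le p$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:feas}.
\end{IEEEproof}

\section{Delay Optimal Scheduling Under a Power Constraint}\label{sec:opt}

\subsection{Structure of the Optimal Policy}

\begin{thm}\label{thm:main}
Assume \emph{(A1)} and \emph{(A2)}. Let $p_{max}>p_{min}$ and let $h$ be a regular backlog cost, for example $h(q)=q$. Then a mixture of two tables solves \eqref{eq:prob} among all causal policies.
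\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\emph{Remark}: Spending harvested energy first is part of the conclusion, whereas \cite{LDC} imposes it. The thresholds depend on the past and on the current arrivals only through $r_t$ and $z_t$. In the Bernoulli model of \cite{LDC}, with any integer $k_1\ge1$ and any real $k_2>0$, they depend on the residual charge alone. We do not treat the endpoint $p_{max}=p_{min}$.

\subsection{The Optimal Threshold for Integer Energy}

With integer energy, the optimal tables for different budgets are ordered. This is analogous to indexability in the sense of Whittle \cite{Whittle}.

\begin{cor}\label{cor:nested}
Assume \emph{(A1)}, \emph{(A2)} and integer energy, and fix a regular $h$. There is a finite or infinite sequence of tables $0=m^{(0)}\le m^{(1)}\le\cdots$ such that, for every $p_{max}>p_{min}$, one of them or a mixture of two consecutive ones solves \eqref{eq:prob}.
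\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:nested}.
\end{IEEEproof}

For i.i.d.\ inputs, the dependence on $h$ disappears too. Let $\tilde p_m$ and $\tilde D_m$ be the power and delay of the constant threshold $m$.

\begin{thm}\label{thm:iid}
Assume \emph{(A1)}, \emph{(A2)}, integer energy and $|\mathcal Z|=1$. Then $\tilde p_m$ is nonincreasing and tends to $p_{min}$. For $p_{max}>p_{min}$, let
\begin{equation}\label{eq:istar}
i^*=\min\{m:\tilde p_m\le p_{max}\}.
\end{equation}
If $i^*=0$ or $\tilde p_{i^*}=p_{max}$, let $\pi^*$ use the constant threshold $i^*$. Otherwise there is a mixture of the thresholds $i^*-1$ and $i^*$ with power $p_{max}$; let $\pi^*$ be such a mixture. Let $q^*$ have the long-run backlog law of $\pi^*$.

\emph{(a)} For every causal policy $\pi$ with $\bar P(\pi)\le p_{max}$ and every backlog cost $h$, regular or not,
\[
\bar H(\pi)\ge\E h(q^*).
\]

\emph{(b)} The minimum delay is $\tilde D_0$ if $i^*=0$. Otherwise it is the linear interpolation at $p_{max}$ between $(\tilde p_{i^*},\tilde D_{i^*})$ and $(\tilde p_{i^*-1},\tilde D_{i^*-1})$.
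\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:iid}.
\end{IEEEproof}

\emph{Remark}: Formula \eqref{eq:istar} is the one found in \cite{LDC} for the mean delay in three Bernoulli cases. Part (a) shows that the backlog of $\pi^*$ is least in the increasing convex order. For instance, the same policy minimizes the mean delay and the mean excess of the backlog over every level.

\section{Examples}\label{sec:ex}

\subsection{The Critical Power}

The analysis in \cite{LDC} assumes $p_{max}>k_1\eta_1-k_2\eta_2$. This does not ensure finite delay with an unbounded buffer, because even a saturated source can lose energy to overflow. Take $k_1=1$, $\eta_1=0.5$, $k_2=5$, $\eta_2=0.1$ and $B=B'=5$, one of the settings of \cite[Fig.~4]{LDC}. A saturated source transmits exactly when there was a harvest in the current slot or one of the four before it. Hence $\rho=1-0.9^5$ and $p_{min}=0.09049$, although $k_1\eta_1-k_2\eta_2=0$.

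\subsection{Fractional Harvests}

The rule of Theorem~\ref{thm:iid} can fail when $k_2<1$. In the Bernoulli model, take $k_1=1$, $k_2=\eta_1=\eta_2=1/2$ and $B=B'=1$. Consider mixtures of tables with values in $\{0,1\}$. Let $X$ and $Y$ be the long-run fractions of slots in which $y_t=1$ and the packet is held, with $x_t=0$ and $x_t=1/2$ respectively. The long-run probabilities $\mu_{q,b}$ of the five possible states sum to one and satisfy
\begin{align*}
3\mu_{1,0}&=4X+\mu_{1,1/2}, & 3\mu_{1,1/2}&=4Y+\mu_{1,0},\\
\mu_{0,1/2}&=2\mu_{0,1}, & 3\mu_{0,1/2}&=\mu_{0,0}+1-\mu_{0,1}-4Y .
\end{align*}
So the mean backlog is $2(X+Y)$, and $\mu_{0,1}=(1-X-3Y)/5$. Energy is discarded at rate $\mu_{0,1}/4$, which gives
\[
\bar P=\frac14+\frac{\mu_{0,1}}4=\frac3{10}-\frac{X+3Y}{20}.
\]

The table $m(0)=0$, $m(1/2)=1$ has $X=0$ and $Y=(1-\mu_{0,1})/4$. Hence $Y=4/17$, its power is $9/34$, and its mean backlog is $8/17$. The constant threshold $1$ has $X>0$ and $Y=(4+X)/17$, so $\tilde p_1<9/34<\tilde p_0=3/10$.

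At $p_{max}=9/34$, formula \eqref{eq:istar} therefore prescribes a mixture of the constants $0$ and $1$. Any feasible mixture of them has $X>0$ and $X+3Y\ge12/17$. Its mean backlog is at least $8/17+4X/3$, so it is not optimal.

\subsection{Channel-Dependent Energy per Packet}

Theorem~\ref{thm:main} allows the packet capacity of the channel to vary. It becomes false if the energy per packet may also vary, with $\bar P$ the average RES energy. Let $B=3$ and $B'=\infty$. The chain passes through states $1,\dots,6$ in order and then enters a state R, which it leaves for state $1$ with probability $1/2$ per slot. In state $1$, two or three packets arrive with equal probability. In state R, six energy units arrive. There are no other arrivals, and the channel is as follows.
\begin{center}
\begin{tabular}{l|ccccccc}
state & 1&2&3&4&5&6&R\\ \hline
packet capacity & 1&0&0&1&3&0&3\\
energy per packet & 4&1&1&3&1&1&1
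\end{tabular}
\end{center}
If harvested energy is used first in R, each round begins with an empty queue and a full battery. Only the RES can power a packet in state $1$.

Price RES energy at $\beta=9/8$. A packet sent in state $j$ adds $j-1$ to the total backlog, and one left until R adds $6$. Suppose that $n\ge1$ packets remain after state $1$. If state $4$ is not used, their least cost is $4n$. If it is used with the battery, their least cost is $3+(n-1)(4+\beta)$. If it is used with the RES, they cost more than $4n$. The least costs for $n=1,2,3$ are thus $3$, $8$ and $12$.

With two arrivals, transmitting in state $1$ costs $4\beta+3=7.5$, against $8$ for waiting. With three arrivals, it costs $12.5$, against $12$. Let $\pi^\circ$ transmit in state $1$ only after two arrivals, and then continue at least cost. Its mean cost per round is $9.75$. A mixture of tables is at least as likely to transmit after three arrivals as after two, so its mean cost per round is at least $10$. At the budget $\bar P(\pi^\circ)$, every feasible mixture therefore has larger delay than $\pi^\circ$.

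\section{Conclusions}\label{sec:concl}

For a link with fixed energy per packet and Markov-modulated inputs satisfying (A1) and (A2), threshold scheduling is delay optimal at every RES budget above $p_{min}$. The thresholds depend only on the modulating state and the residual charge. For i.i.d.\ inputs and integer energy they reduce to the rule of \cite{LDC}, which is then optimal for all nondecreasing convex backlog costs. The results are structural, and we have not given closed forms for the tables. It remains open to describe optimal policies when the energy per packet depends on the channel.

\appendix

\subsection{Proof of Lemma~\ref{lem:hook}}\label{app:hook}

Shifts clearly preserve all the conditions.

\subsubsection{Overflow}
Let $\hat f(q,b)=f(q,b\wedge c)$, which is nonincreasing in $b$. Since $(b+1)\wedge c\le(b\wedge c)+1$,
\[
\hat f(q,b)\le f(q+1,(b\wedge c)+1)\le\hat f(q+1,b+1).
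\]
The difference $\Delta\hat f(q,b)=\Delta f(q,b\wedge c)$ is nonnegative and nondecreasing in $q$. If $b\ge c$, then $\nabla\hat f(q,b)=0$. If $b<c$, then $0\le\nabla\hat f(q,b)\le\nabla f(q,b)$, with equality on the right when $b+1\le c$. In both cases, $\nabla\hat f\le\beta$ and $\nabla\hat f\le\Delta\hat f$.

Finally, $\nabla\hat f(q,b+1)$ vanishes if $b+1\ge c$. Otherwise it is at most $\nabla f(q,b+1)\le\nabla f(q,b)=\nabla\hat f(q,b)$. Thus $\hat f$ is $\beta$-hook convex.

\subsubsection{Harvested energy first}
Take a feasible $(w,u)$ with $w<y\wedge s\wedge\lfloor x\rfloor$. If $u=0$, replace it by $(w+1,0)$. If $u\ge1$, replace it by $(w+1,u-1)$. The new action is feasible, and by the first or second inequality in \eqref{eq:H1}, respectively, it costs no more. Repeating this proves the last assertion of the lemma.

\subsubsection{Monotonicity and \eqref{eq:H1} for $T_sf$}
As $T_0f=f$, assume $s\ge1$. An action stays feasible when $x$ increases, so $T_sf$ is nonincreasing in $x$.

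At $(y+1,x+1)$ there is an optimal action with $w\ge1$. The action $(w-1,u)$ is feasible at $(y,x)$ and has the same cost. Hence $T_sf(y,x)\le T_sf(y+1,x+1)$.

Next, let $(w,u)$ be optimal at $(y,x+1)$. If $w\ge1$, the action $(w-1,u+1)$ at $(y,x)$ reaches the same state at extra cost $\beta$. If $w=0$, the same action is feasible at $(y,x)$, and it costs at most $\beta$ more because $\nabla f\le\beta$. Hence $\nabla T_sf\le\beta$.

\subsubsection{Condition \eqref{eq:H2} for $T_sf$}
Fix $r\in[0,1)$, and let $d_i=\Delta f(i,r)$, a nondecreasing sequence. Define $F$ on $\N\times\mathbb Z$ by $F(i,j)=f(i,r+j)$ for $j\ge0$, and by
\[
F(i,-k)=f(i,r)+\sum_{l=0}^{k-1}(\beta\wedge d_{i+l}),\qquad k\ge1 .
\]
Since $(d_i)$ is nondecreasing, $F(i,-k)=\min_{0\le l\le k}[f(i+l,r)+\beta(k-l)]$. Together with step 2, this gives
\begin{equation}\label{eq:TF}
T_sf(y,r+n)=F\big((y-s)^+,\ n-(y\wedge s)\big),\qquad y,n\in\N .
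\end{equation}
For $k\ge1$, direct subtraction yields
\begin{equation}\label{eq:dF}
\begin{split}
\nabla F(i,-k)&=\beta\wedge d_{i+k-1},\\
\Delta F(i,-k)&=d_i-(\beta\wedge d_i)+(\beta\wedge d_{i+k})=\max\{d_i,\ \beta\wedge d_{i+k}\}.
\end{split}
\end{equation}
Also, $\nabla F(i,0)\le\beta\wedge d_i$ by \eqref{eq:H1} and \eqref{eq:H2}. These relations give \eqref{eq:H2} for $F$ at every point $(i,-k)$. At points with $j\ge0$, it is inherited from $f$.

By \eqref{eq:TF},
\begin{equation}\label{eq:dT}
\begin{split}
\nabla T_sf(y,r+n)&=\nabla F\big((y-s)^+,n-(y\wedge s)\big),\\
\Delta T_sf(y,r+n)&=\begin{cases}\nabla F(0,n-y-1),&y<s,\\ \Delta F(y-s,n-s),&y\ge s.\end{cases}
\end{split}
\end{equation}
Each inequality in \eqref{eq:H2} for $T_sf$ is now one of the inequalities in \eqref{eq:H2} for $F$. In particular, the last one at the junction $y=s-1$ reads $\nabla F(0,n-s)\le\Delta F(0,n-s)$. Since $r$ was arbitrary, the proof is complete.

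\subsection{Proof of Lemma~\ref{lem:disc}}\label{app:disc}

(a) Start from $W_0=0$ and iterate
\begin{equation}\label{eq:bell}
W_{n+1}(q,b,z)=h(q)+\gamma\,\E\Big[\big(T_{s_1}W_n(\cdot,\cdot,z_1)\big)\big(q+a_1,\ ((b\wedge B)+e_1)\wedge B'\big)\ \Big|\ z_0=z\Big].
\end{equation}
These are finite-horizon optimal costs. Under every policy, $u_t\le M$ and $\E h(q_t)=O(q+t)$. The discounted tails therefore vanish uniformly over policies, and $W_n$ increases to $W=W^\gamma_\beta$, which grows at most linearly in $q$. Since the action sets are finite, monotone convergence shows that $W$ is a fixed point of \eqref{eq:bell}.

Hook convexity is preserved by averaging, by multiplication by $\gamma$, by adding $h(q)$, and by pointwise limits. Lemma~\ref{lem:hook} and induction now give (a).

(b) Choose $k\in\N$ and $\kappa>0$ with $h(q+1)-h(q)\ge\kappa$ for $q\ge k$. We claim that
\begin{equation}\label{eq:slope}
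\Delta W(q,b,z)\ge\kappa(1+\gamma+\dots+\gamma^n)\qquad\text{for }q\ge k+nM .
\end{equation}
For $n=0$, this holds because the expectation in \eqref{eq:bell} is nondecreasing in $q$. For the induction step, let $y\ge k+(n+1)M$. An optimal action at $(y+1,x)$ is feasible at $(y,x)$, where it leaves at least $k+nM$ packets. So $\Delta T_sW(y,x)\ge\kappa(1+\dots+\gamma^n)$, and \eqref{eq:bell} gives the claim for $n+1$.

Choose $n$ and $\gamma_0<1$ with $\kappa(1+\dots+\gamma_0^n)>\beta_0$, and take any $K\ge k+nM$. The convex function $W(i,r,z)-\beta i$ is strictly increasing for $i\ge K$. This proves the assertions about $\Gamma^\gamma_\beta$.

To prove \eqref{eq:loss}, consider a slot in which threshold $\theta$ is used. By Lemma~\ref{lem:hook}, the value of $w$ in \eqref{eq:rule} is optimal in $T_sW$. If $w=y\wedge s$, no choice remains. Otherwise the final charge is $r$, and the final backlog $i$ may be any integer in $[(y-s)^+,y-w]$. Up to a term not depending on $i$, the cost of this choice is $\Gamma^\gamma_\beta(i,r,z)$.

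By convexity, the projection of a zero $m$ onto this interval is optimal. Rule \eqref{eq:rule} selects the projection of $\theta$. The two projections either coincide or both lie between $m$ and $\theta$, where $\Gamma^\gamma_\beta(\cdot,r,z)$ is monotone. So the cost of the chosen action exceeds $T_sW$ by at most $\Gamma^\gamma_\beta(\theta,r,z)$. Insert this in the fixed point equation and telescope. Since $\gamma^t\E W(q_t,b_t,z_t)\to0$, we obtain \eqref{eq:loss}.

(c) Let $\beta'=\beta+\delta$ with $\delta\ge0$, and let $W_n'$ be the iterates for $\beta'$. We show by induction that, at integer points,
\[
\Delta W'_n\le\Delta W_n+\delta,\qquad \nabla W'_n\le\nabla W_n+\delta .
\]
By \eqref{eq:dF} and \eqref{eq:dT}, each difference of $T_sf$ is a fixed expression in maxima and minima of $\beta$ and differences of $f$. Hence the decision step preserves these bounds. An integer shift or cap replaces each difference by a difference at another integer point, or by zero. Averaging, discounting and adding $h$ also preserve the bounds. Letting $n\to\infty$ proves (c).

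\subsection{Proof of Lemma~\ref{lem:regen}}\label{app:regen}

Rule \eqref{eq:rule} gives $q_t\le\max\{K,q_{t-1}+a_t-s_t\}$, so $q_t\le K+\ell_t$ by induction.

Call $n_0$ consecutive slots a \emph{quiet block} if the chain is at $z^*$ just before them and at their end, no data arrive, at least $\varepsilon$ energy arrives, and some slot has positive capacity. By (A2), we can fix $\varepsilon>0$ such that a quiet block has positive probability from $z^*$.

During a run of quiet blocks, a nonempty queue loses a packet within $\lceil1/\varepsilon\rceil+1$ blocks. Indeed, if nothing is sent in the first $\lceil1/\varepsilon\rceil$ blocks, the charge reaches $1$, and a packet is sent in the next block. Once the queue is empty, $\lceil B/\varepsilon\rceil$ blocks fill the battery. Put $N=K(\lceil1/\varepsilon\rceil+1)+\lceil B/\varepsilon\rceil$. Let $\tau$ be the first $t\ge Nn_0$ such that $\ell_{t-Nn_0}=0$ and the last $Nn_0$ slots form $N$ quiet blocks. At time $\tau$, every policy in $\Pi_K$ is in state $\sigma^*$, and $\ell_\tau=0$.

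The moment bound follows from a standard drift argument. Let $\delta=\bar s-\bar a>0$. The Poisson equation for the finite irreducible chain has a solution $\chi\ge0$, that is,
\[
\E[a_1-s_1+\chi(z_1)\mid z_0=z]-\chi(z)=-\delta .
\]
Put $V_t=(\ell_t+\chi(z_t))^2$. By (A1), the conditional mean of $V_{t+1}-V_t$ is at most $-2\delta\ell_t+O(1)$ when $\ell_t\ge M$, and is bounded when $\ell_t<M$. So it is at most $-\delta(1+\ell_t)+c\mathbf 1\{\ell_t\le c\}$ for some constant $c$. Summing up to $\tau\wedge T$ and letting $T\to\infty$ gives
\[
\delta\,\E\sum_{0\le t<\tau}(1+\ell_t)\le V_0+c\,\E\,\#\{0\le t<\tau:\ell_t\le c\}.
\]
Whenever $\ell_t\le c$, the chain can move to $z^*$ with a bounded number of steps and arrivals, and then produce a run of quiet blocks. Each block lowers a positive $\ell$ by at least one. Hence there are constants $n_1$ and $p_1>0$ such that, at any such $t$, the event $\tau\le t+n_1$ has conditional probability at least $p_1$. The expected count above is therefore at most $n_1/p_1$, which proves the lemma.

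\subsection{Proof of Lemma~\ref{lem:lagr}}\label{app:lagr}

Fix $\beta_0$ larger than the price under consideration. Take $K\ge q_0$ and $\gamma_0$ as in Lemma~\ref{lem:disc}, and $\tau$ as in Lemma~\ref{lem:regen}. For a state $\sigma=(q,b,z)$ with $q\le K$, for $\beta\le\beta_0$ and for $\gamma_0\le\gamma\le1$, define
\[
J^\gamma_\beta(\sigma)=\inf_{\pi\in\Pi_K}\E\Big[h(q)+\sum_{t=1}^\tau\gamma^t\big(h(q_t)+\beta u_t\big)\Big].
\]
For $\gamma<1$, the class $\Pi_K$ contains a discount optimal table, and all its members are in state $\sigma^*$ at time $\tau$. Since $h(0)=0$,
\begin{equation}\label{eq:split}
W^\gamma_\beta(\sigma)=J^\gamma_\beta(\sigma)+\E[\gamma^\tau\mid z_0=z]\,W^\gamma_\beta(\sigma^*).
\end{equation}
The variable $R=\sum_{t=1}^\tau(h(K+\ell_t)+\beta_0M)$ is integrable, and
\[
0\le J^1_\beta(\sigma)-J^\gamma_\beta(\sigma)\le\E[(1-\gamma^\tau)R\mid z_0=z].
\]
Thus $J^\gamma_\beta\to J^1_\beta$ uniformly in $\sigma$. Apply \eqref{eq:split} first at $\sigma^*$ and then at a general state. Its last term does not depend on $(q,b)$, so we obtain
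\[
g(\beta)=\frac{J^1_\beta(\sigma^*)}{\E^*\tau},\qquad
\Gamma_\beta(i,r,z)=\max_{j\le K}\big[J^1_\beta(i,r,z)-J^1_\beta(j,r,z)-\beta(i-j)\big].
\]
The second limit is uniform over $i\le K$, $r$ and $z$. As $K$ and $\beta_0$ may be arbitrarily large, both limits exist everywhere.

Each $\Gamma_\beta$ is convex in $i$, and by \eqref{eq:slope} its zeros lie in $\{0,\dots,K\}$. It has a zero by the formula above. It is Borel in $r$, because $W^\gamma_\beta$ is monotone in the charge. Furthermore, $J^1_\beta(\sigma)$ is an infimum of affine functions of $\beta$ with slopes in $[0,M\max_z\E[\tau\mid z_0=z]]$. So it is concave and uniformly Lipschitz on $[0,\beta_0]$. It follows that $g$ is concave and continuous. It also follows that, for $i\le K$, the functions $\beta\mapsto\Gamma_\beta(i,r,z)$ are uniformly Lipschitz and have one-sided derivatives.

(a) For a nonnegative sequence, the upper limit of the Abel means is at most the upper limit of the Ces\`aro means. Apply this to $\E[h(q_t)+\beta u_t]$, and use that the discounted cost is at least $W^\gamma_\beta$.

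(b) Take a mixture of tables bounded by $K$, and let $\nu$ be its long-run law of $(\theta_t,r_t,z_t)$. Multiply \eqref{eq:loss} by $1-\gamma$ and let $\gamma\uparrow1$. By \eqref{eq:rr}, uniform convergence and (a),
\begin{equation}\label{eq:gap}
0\le\bar H+\beta'\bar P-g(\beta')\le\int\Gamma_{\beta'}\,d\nu\qquad\text{for all }\beta'\in[0,\beta_0].
\end{equation}
Taking $\beta'=\beta$ proves (b).

(c) Let $\beta_n\in[0,\beta_0]$ tend to $\beta$ strictly from the chosen side. Let $m_n(r,z)$ be the least zero of $\Gamma_{\beta_n}(\cdot,r,z)$, and put $m=\liminf_n m_n$. This is a table bounded by $K$.

For fixed $(r,z)$, the function $\beta'\mapsto\Gamma_{\beta'}(m(r,z),r,z)$ vanishes at infinitely many $\beta_n$. Hence its value at $\beta$ is zero, and so is its derivative at $\beta$ on the chosen side. Thus $m$ is $\beta$-optimal, and
\[
\frac{\Gamma_{\beta_n}(m(r,z),r,z)}{|\beta_n-\beta|}\to0
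\]
pointwise and boundedly. Apply \eqref{eq:gap} to the fixed policy $m$. Bounded convergence gives
\[
\bar H+\beta_n\bar P=g(\beta_n)+o(|\beta_n-\beta|),\qquad \bar H+\beta\bar P=g(\beta).
\]
Subtracting and dividing by $\beta_n-\beta$ shows that $\bar P$ is the required derivative.

\subsection{Proof of Lemma~\ref{lem:feas}}\label{app:feas}

\subsubsection{A comparison}
Consider a saturated source with variables $\hat b_t,\hat x_t,\hat w_t$. Let another source have the same inputs and initial charge $b_0\le\hat b_0+k$, where $k\in\N$. Put $c_t=k+\sum_{j\le t}(\hat w_j-w_j)$. We claim that $c_t\ge0$ and $b_t\le\hat b_t+c_t$ for all $t$.

If this holds at $t-1$, then $x_t\le\hat x_t+c_{t-1}$. Since $c_{t-1}$ is a nonnegative integer, $w_t\le s_t\wedge\lfloor x_t\rfloor\le\hat w_t+c_{t-1}$, so $c_t\ge0$. Also $x_t-w_t\le\hat x_t-\hat w_t+c_t$, and capping at $B$ preserves this bound. The claim follows, and therefore
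\begin{equation}\label{eq:sat}
\sum_{t\le T}w_t\le k+\sum_{t\le T}\hat w_t .
\end{equation}

\subsubsection{Existence of $\rho$}
Consider a virtual saturated source that starts empty. Its battery is emptied at the first visit of the chain to $z^*$ and at every $n$th visit thereafter. Let it send $w^{(n)}_t$ packets in slot $t$. The cycles between resets are i.i.d., and their lengths have geometric tails. So this source has a long-run mean rate $\rho_n$. Applying \eqref{eq:sat} once over the whole horizon, and once between successive resets, gives
\[
\sum_{t\le T}w^{(n)}_t\le S_T\le\sum_{t\le T}w^{(n)}_t+\lceil B\rceil(T/n+1).
\]
Hence $\rho$ exists and $\rho_n\to\rho$.

\subsubsection{Necessity}
By \eqref{eq:sat}, every policy satisfies
\[
\sum_{t\le T}u_t\ge\sum_{t\le T}a_t-q_T-S_T-\lceil B\rceil .
\]
If its delay is finite, then $\E q_T$ is bounded along a subsequence. Thus $\bar P\ge\bar a-\rho$, and $\bar P\ge p_{min}$.

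\subsubsection{Sufficiency}
Given $p>p_{min}$, choose $n$ with $p>\bar a-\rho_n$. Since $\bar s>\bar a$, there is $\alpha\in[0,1]$ with
\[
\bar a-\rho_n<\alpha(\bar s-\rho_n)\le p .
\]
In slot $t$, offer $w^{(n)}_t$ transmissions with harvested energy. Independently, with probability $\alpha$, offer $s_t-w^{(n)}_t$ more with the RES. Use these offers as far as data are available. The real charge never falls below the virtual one, so this policy is feasible. Its power is at most $p$.

In cycle $k$, let $L_k$ be the length, $A_k$ the number of arrivals, $X_k$ the arrivals minus the offers, and $Q_k$ the initial backlog. The triples $(L_k,A_k,X_k)$ are i.i.d., each is independent of $Q_k$, and $\E X_k<0$. By (A1) and the geometric tails, they have finite second moments, as does the number of arrivals before the first cycle. The queue recursion gives $Q_{k+1}\le\max\{Q_k+X_k,A_k\}$. Therefore
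\[
\E Q_{k+1}^2\le\E Q_k^2-2|\E X_k|\,\E Q_k+\E X_k^2+\E A_k^2 ,
\]
and summing yields $\sum_{k\le T}\E Q_k=O(T)$. Cycle $k$ contributes at most $L_k(Q_k+A_k)$ to the total backlog. The first $T$ slots lie within the initial segment and the first $T$ cycles. Hence $\sum_{t\le T}\E q_t=O(T)$, and the delay is finite.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Choose $p\in(p_{min},p_{max})$. Since $h$ is Lipschitz, Lemma~\ref{lem:feas} gives a policy with $\bar H<\infty$ and $\bar P\le p$. By Lemma~\ref{lem:lagr}(a), $g(\beta)-\beta p_{max}\to-\infty$ as $\beta\to\infty$. This continuous concave function therefore attains its maximum at some $\beta\ge0$. At that point, $g'_+(\beta)\le p_{max}$, and $g'_-(\beta)\ge p_{max}$ if $\beta>0$. Take $m^\pm$ from Lemma~\ref{lem:lagr}(c). Every feasible policy satisfies
\begin{equation}\label{eq:dual}
\bar H\ge g(\beta)-\beta p_{max}.
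\end{equation}

If $\beta=0$, the table $m^+$ is feasible and attains \eqref{eq:dual}.

If $\beta>0$, use $m^-$ in slot $t$ when $U_t\le\alpha$ and $m^+$ otherwise, where the $U_t$ are independent and uniform on $[0,1]$. The time $\tau$ is finite and does not depend on $\alpha$. For each fixed $\alpha$, the actions up to $\tau$ are thus almost surely unchanged by a small enough change of $\alpha$. By \eqref{eq:rr} and dominated convergence, $\bar P$ is continuous in $\alpha$. It equals $g'_+(\beta)$ at $\alpha=0$ and $g'_-(\beta)$ at $\alpha=1$, so some $\alpha$ gives $\bar P=p_{max}$. By Lemma~\ref{lem:lagr}(b), this mixture attains \eqref{eq:dual}.

\subsection{Proof of Corollary~\ref{cor:nested}}\label{app:nested}

The difference $\Gamma_\beta(i+1,0,z)-\Gamma_\beta(i,0,z)$ is nondecreasing in $i$ and continuous in $\beta$. By Lemma~\ref{lem:disc}(c), it is nonincreasing in $\beta$. It is nonnegative at $\beta=0$. The least zero $m_\beta(z)$ of $\Gamma_\beta(\cdot,0,z)$ equals the number of $i$ for which this difference is negative.

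Hence $m_\beta$ is nondecreasing and left-continuous in $\beta$, vanishes at $\beta=0$, and is bounded on bounded intervals. List its distinct values as $m^{(0)}\le m^{(1)}\le\cdots$. At $r=0$, the construction in Lemma~\ref{lem:lagr}(c) gives $m^-=m_\beta$ and $m^+=\lim_{\beta'\downarrow\beta}m_{\beta'}$. These tables are equal or consecutive in the list, and they are the ones used in the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

\subsubsection{Monotonicity in the threshold}
With integer energy, rule \eqref{eq:rule} gives
\[
q_t=\max\{(y_t-s_t)^+,\ (y_t-x_t)\wedge\theta_t\},\qquad x_t-w_t=(x_t-(y_t\wedge s_t))^+ .
\]
Run the thresholds $m<m'$ on the same inputs from the same state. By induction, the system with threshold $m$ always has no more backlog and no less charge. It also discards at least as much energy in each slot. By conservation of energy, it has sent no more packets with harvested energy up to any time. By conservation of data, it has sent at least as many packets in total. So it has used the RES at least as often, and $\tilde p_m\ge\tilde p_{m'}$.

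Constant thresholds have finite delay by \eqref{eq:rr}, so $\tilde p_m\ge p_{min}$. For each $p_{max}>p_{min}$, the proof of Theorem~\ref{thm:main} supplies a constant threshold $m^+$ with power at most $p_{max}$. Thus $\tilde p_m\to p_{min}$ and $i^*$ exists. The continuity argument in that proof shows that $\pi^*$ exists. Its definition does not involve $h$.

\subsubsection{Regular costs}
Fix a regular $h$, and take $\beta$ and $m^\pm$ as in the proof of Theorem~\ref{thm:main}. By convexity, the $\beta$-optimal thresholds form an interval $I$. We have $i^*\le m^+$ and $m^+\in I$. There are three cases.
\begin{itemize}
\item Suppose $\beta=0$. Then $0\in I$, because $\Gamma_0$ is nondecreasing in $i$. So $\pi^*$ uses only thresholds in $I$ and attains \eqref{eq:dual}.
\item Suppose $\beta>0$ and $\tilde p_{m^-}>p_{max}$. Then $m^-\le i^*-1$, so $i^*-1$ and $i^*$ lie in $I$. Since $\bar P(\pi^*)=p_{max}$, the policy $\pi^*$ attains \eqref{eq:dual}.
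\item Suppose $\beta>0$ and $\tilde p_{m^-}=p_{max}$. Then $m^-$ attains \eqref{eq:dual}. Moreover $i^*\le m^-$, so $\tilde p_{i^*}=p_{max}$. Thus $\pi^*$ is the constant threshold $i^*$, whose backlog never exceeds that of $m^-$.
\end{itemize}
In every case $\pi^*$ solves \eqref{eq:prob}. By \eqref{eq:rr}, its cost is $\E h(q^*)$. This proves (a) for regular $h$.

\subsubsection{General costs and the tradeoff curve}
Let $h$ be any nonzero backlog cost. Let $h_n$ agree with $h$ on $\{0,\dots,n\}$ and continue linearly with slope $h(n)-h(n-1)$. Then $h_n$ increases to $h$ and is regular for large $n$. Every feasible policy therefore has $\bar H\ge\E h_n(q^*)$, and monotone convergence proves (a).

For (b), take $h(q)=q$. The assertion is immediate if $i^*=0$ or $\tilde p_{i^*}=p_{max}$. Otherwise one of the first two cases above applies. Then the thresholds $i^*-1$ and $i^*$ and the policy $\pi^*$ all lie on the line $\bar a\bar D+\beta\bar P=g(\beta)$, which proves (b).

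\end{document}
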